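# False Peaks in Significance in Scale Space: Exact Worst-Case Error and a Phase Transition in Image Contrast

Claude

*Autonomous unpublished manuscript*

## Abstract

Significance in Scale Space (SSS) marks a pixel as a peak when the smoothed image is significantly concave in every direction. Its thresholds come from the extreme value theory of pure noise, where an extremal index below one reduces the multiple comparison adjustment. We find how far the peak threshold can be lowered when false peaks must also be controlled in the presence of a signal. The setting is a $g\times g$ image with Gaussian noise of known variance and one bandwidth proportional to $\sqrt{\log g}$, as $g\to\infty$.

The answer depends on a bound $A\to\infty$ for the ratio of signal amplitude to noise level. If $\log A=o((\log\log g)^2)$, straight ridges are least favourable, and the extremal index of the worst single direction suffices for all directions together. If $\log A\gg(\log\log g)^2$, explicit crumpled images force the index to be one, as though the pixels were independent. In the latter case no valid local procedure has asymptotically better worst-case power against faint peaks on strong ridges. In the former case, a finite set of directions needs size of order at least $\sqrt{A\log g}$ to certify peaks at these thresholds.

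## 1 Introduction

Scale space methods ask which features of a smooth are supported by the data. SiZer (Chaudhuri and Marron, 1999) does this for curves, and Hannig and Marron (2006) calibrated it with the limit theory of Hsing et al. (1996). For images, SSS (Godtliebsen et al., 2004) classifies pixels by the signs of the curvature. Liu, Hannig and Marron (2025), called LHM below, recently calibrated SSS with a theorem of French and Davis (2013). They bound the extremal index of the second derivative field in one direction and combine finitely many directions by Bonferroni's inequality. A pixel is a peak when all these derivatives are significantly negative, and the intended conclusion is that the Hessian is negative definite.

A simple example shows that pure noise says little about this conclusion. A peak requires two orthogonal second derivatives to be significant at the same pixel, and in a pure noise image the probability of that tends to zero. Now add a strong straight ridge. The derivative across the ridge is significant, while the derivative along it has mean zero, so one noise exceedance produces a false peak. If the ridge bends, the relevant direction changes from pixel to pixel, and neighbouring errors become less dependent. The worst-case error therefore depends on a geometric question: how fast can the flat direction of a smoothed image turn?

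We answer this question in the bandwidth regime of LHM. Theorem 1 gives the exact limit of the worst-case false peak probability on both sides of a transition in image contrast. Theorem 2 finds the number of directions needed at moderate contrast. Theorem 3 extends the high contrast lower bound to all local procedures. These results do not contradict those of LHM, which concern the individual directional tests.

Several lines of work are related. The need to calibrate a conjunction of tests away from the global null is familiar from Berger (1982) and Nichols et al. (2005). Chacón and Fernández Serrano (2022) give confidence regions for the concave part of a smoothed density, using a uniform bound on the estimation error. Cheng and Schwartzman (2017) test the heights of observed local maxima. Qiao and Polonik (2015) study extremes of second derivative fields with prescribed, slowly varying coefficients. Here the direction field is set by the unknown signal, and we maximize over it. To our knowledge, neither this worst case nor its transition has been found before. The main new step is a quantitative form, for smoothed images, of the cylinder theorem of Hartman and Nirenberg (1959).

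Section 2 states the theorems, Section 3 describes the least favourable images, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Field-wise Extreme Value Theory for False Peaks

We observe $Y_q=m_q+\epsilon_q$, where the $\epsilon_q$ are independent $N(0,1)$ variables and the signal $m$ is bounded. We call $\|m\|_\infty$ the *contrast*. To exclude boundary effects, data are available on $\mathbb Z^2$ and tests are made on $\mathcal G=\{1,\dots,g\}^2$. As in LHM, the bandwidth is
$$h=\sqrt{\log g}\,/\,C,\qquad C>0\text{ fixed}.$$

Write $\nabla^2$ for the Hessian, $\phi(z)=\exp\{-(z_1^2+z_2^2)/2\}$ and $\kappa=2/\sqrt{3\pi}$. The standardized Hessian estimate is
$$\hat H(p)=\frac{\kappa}{h}\sum_q Y_q\,(\nabla^2\phi)\Big(\frac{p-q}{h}\Big)=H(p)+Z(p),$$
where $Z$ is the noise part and
$$H(p)=\nabla^2f(p/h),\qquad f(z)=\frac{\kappa}{h}\sum_q m_q\,\phi(z-q/h).\tag{1}$$
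For a unit vector $e$, the variable $e^T\hat H(p)e$ is the curvature statistic of LHM, up to a factor $1+O(e^{-h^2})$.

Let $\bar\Phi=1-\Phi$. Throughout, the threshold $t=t_g$ satisfies
$$g^2\bar\Phi(t)\to\tau\in(0,\infty).\tag{2}$$
Thus $t^2\sim4\log g$ and $t/h\to2C$. The thresholds $u_{g^2}(x)$ of LHM have $\tau=e^{-x}$.

Let $\lambda_-\le\lambda_+$ denote the eigenvalues of a symmetric matrix. A pixel is *null* if $\lambda_+(H(p))\ge0$, that is, if its smoothed Hessian is not negative definite. A *false peak* is a null pixel that is declared a peak. The *worst-case error* of a procedure at contrast $A$ is
$$\sup_{\|m\|_\infty\le A}P_m(\mathcal G\text{ contains a false peak}).$$

We consider two regimes for $A=A_g$:

- **(M)** Moderate contrast: $A_g\to\infty$ and $\log A_g/(\log\log g)^2\to0$.
- **(H)** High contrast: $\log A_g/(\log\log g)^2\to\infty$. This includes $A_g=\infty$, meaning all bounded signals.

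Every positive power of $\log g$ is moderate, and every positive power of $g$ is high.

### 2.1 Significance of Peaks

The *eigenvalue rule* declares a peak at $p$ when $\lambda_+(\hat H(p))<-t$. This is the criterion in Table 1 of LHM, applied to all directions.

For a unit vector $e$, put $Q_e=2C^2(I+4ee^T)$, let $\zeta\sim N(0,Q_e)$, and define
$$\vartheta(e)=P\big(k\cdot\zeta\le k^TQ_ek/2\ \text{ for all }k\in\mathbb Z^2\big),\qquad\vartheta^*=\sup_e\vartheta(e).\tag{3}$$
This is the extremal index for the fixed direction $e$, expressed by counting discrete local maxima in the manner of Taylor et al. (2007). It equals the standard Gaussian measure of the Voronoi cell of the lattice $Q_e^{1/2}\mathbb Z^2$.

That cell has area $2\sqrt5C^2$ and contains the disc of radius $C/\sqrt2$. It also lies in a centred strip of width $\sqrt6C$, because one coordinate vector $k$ has $(k\cdot e)^2\le1/2$. Hence $\inf_e\vartheta(e)>0$ and
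$$\vartheta^*\le\min\{\bar\vartheta,\ \sqrt5C^2/\pi\}<1,\qquad\bar\vartheta=2\Phi(\sqrt6C/2)-1,$$
where $\bar\vartheta$ is the bound in Theorem 3 of LHM.

**Theorem 1.** *As $g\to\infty$, the worst-case error of the eigenvalue rule at contrast $A_g$ converges to*

*(a) $1-\exp(-\vartheta^*\tau)$ under (M);*

*(b) $1-\exp(-\tau)$ under (H).*

The proof is in Appendix A.4. By monotonicity, the limit in (a) is also an asymptotic upper bound when the contrast stays bounded.

**Corollary 1.1.** *The eigenvalue rule has asymptotic worst-case error at most $\alpha\in(0,1)$ if and only if $\vartheta\tau\le-\log(1-\alpha)$, where $\vartheta=\vartheta^*$ under (M) and $\vartheta=1$ under (H).*

*Suppose instead that $\tau$ is set by the LHM calibration for $N$ directions, $2N(1-e^{-\bar\vartheta\tau})=\alpha$. Then the limiting error under (H) is $1-\{1-\alpha/(2N)\}^{1/\bar\vartheta}$, which tends to one as $C\downarrow0$.*

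*Proof.* Substitute into Theorem 1, and note that $\bar\vartheta\to0$ as $C\downarrow0$. ∎

At moderate contrast, then, the one-sided Bonferroni factor $N\bar\vartheta$ can be replaced for peaks by $\vartheta^*$, and by nothing smaller. For the value of $C$ given by $g=200$ and $h=4$, one has $6\bar\vartheta\approx3.1$ and $\vartheta^*<0.24$. At high contrast no extremal index below one can be used. This gives the following procedure.

> **Algorithm 1: Peak Significance Procedure**
>
> 1. **Input:** data $Y$, bandwidth $h$, level $\alpha$.
> 2. Set $\vartheta=\vartheta^*$ if the contrast is assumed bounded or moderate, and $\vartheta=1$ otherwise.
> 3. Solve $\vartheta g^2\bar\Phi(t)=-\log(1-\alpha)$ for $t$.
> 4. **Output:** the pixels with $\lambda_+(\hat H(p))<-t$.

### 2.2 The Number of Directions

Let $\Theta_g$ be a nonrandom set of $N_g$ unit vectors. The *$\Theta_g$-rule* declares a peak at $p$ when $v^T\hat H(p)v<-t$ for all $v\in\Theta_g$. This is how Algorithm 2 of LHM finds peaks.

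**Theorem 2.** *Assume (M).*

*(a) If $N_g=o(\sqrt{A_g\log g})$, the worst-case error of the $\Theta_g$-rule tends to one.*

*(b) If the directions are equally spaced in $[0,\pi)$ and $N_g/\sqrt{A_g\log g}\to\infty$, it tends to $1-\exp(-\vartheta^*\tau)$.*

The proof is in Appendix A.5. In particular, no fixed number of directions suffices.

### 2.3 A Lower Bound for All Local Procedures

One might hope to avoid the loss in Theorem 1(b) with a different statistic, or with thresholds that adapt to the nearby data. Call a procedure *local* if its decision at $p$ is a measurable function of $\{Y_q:|q-p|\le r_g\}$, where $r_g=g^{o(1)}$. The function may depend on $p$.

Fix $\alpha,b\in(0,1)$ and let $t$ satisfy (2) with $\tau=-\log(1-\alpha)$. A procedure is *valid* if the upper limit of its worst-case error is at most $\alpha$. Its worst-case power against a faint peak on a strong ridge is
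$$\Pi_g=\inf\big\{P_m(p\text{ is declared a peak}):\ p\in\mathcal G,\ \|m\|_\infty\le A_g,\ \lambda_+(H(p))\le-bt,\ \lambda_-(H(p))\le-t^2\big\}.$$

**Theorem 3.** *Suppose $\log g\le A_g\le g$.*

*(a) Under (H), every valid local procedure has $\Pi_g\le(1+o(1))\,\bar\Phi((1-b)t)$, and some valid local procedure attains this bound.*

*(b) Under (M), some valid local procedure has $\Pi_g\ge\{(\vartheta^*)^{-(1-b)}+o(1)\}\,\bar\Phi((1-b)t)$.*

*In both cases the procedure is Algorithm 1 with the kernel truncated at radius $(\log g)^2$.*

The proof is in Appendix A.6. Since $\vartheta^*<1$, the transition persists when the power is optimized over all local procedures.

## 3 Least Favourable Images

Write $\angle(e,e')\in[0,\pi/2]$ for the angle between the lines spanned by $e$ and $e'$. An *$L$-block* is a square of the standard tiling of $\mathbb Z^2$ by $L\times L$ squares. A pixel $p\in\mathcal G$ is *critical* if
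$$0\le\lambda_+(H(p))\le1\quad\text{and}\quad\lambda_-(H(p))\le-t/4.$$
Lemma 3 shows that only critical pixels contribute to the limiting error.

### 3.1 Moderate Contrast

The first example is a family of parallel ridges separated by narrow valleys.

**Proposition 1.** *Assume (M), and fix $\gamma\in(0,1)$ and an integer $L\ge1$. For large $g$ and every orthonormal pair $(e,n)$, there are a signal of contrast at most $A_g$ and a set $S\subset\mathcal G$ of null pixels on which*
$$H(p)=-\Lambda_pnn^T+O(t^{-2}),\qquad\Lambda_p\ge c_\gamma A_gt,$$
*where $c_\gamma>0$ depends only on $\gamma$ and $C$. The $L$-blocks contained in $S$ cover at least $(1-\gamma)g^2$ pixels.*

The next result says that every image of moderate contrast resembles this example near almost all of its critical pixels.

**Proposition 2.** *Assume (M), and fix $\gamma\in(0,1)$ and $L\ge1$. Let $e_p$ be a unit eigenvector for $\lambda_+(H(p))$. For large $g$ and every signal of contrast at most $A_g$, all but $\gamma g^2$ of the critical pixels $p$ satisfy*
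$$\angle(e_p,e_q)\le\gamma/h\qquad\text{whenever }|q-p|\le L.$$

The idea is as follows. A surface whose Hessian has rank one is ruled by straight lines. If the direction of these lines turns, they converge and the curvature blows up nearby. Gaussian smoothing makes the image analytic, so approximate flatness spreads from the critical pixels to the place where the blow-up would occur.

### 3.2 High Contrast

With enough contrast, flatness no longer spreads. The smoothed image can then be assembled from small pieces of cones, like crumpled paper.

**Proposition 3.** *Fix $\gamma\in(0,1)$ and $L,K\ge1$. For large $g$ there are a signal $m^\circ$ with $\|m^\circ\|_\infty\le\exp\{O((\log\log g)^2)\}$, a set $S\subset\mathcal G$ of at least $(1-\gamma)g^2$ null pixels, and orthonormal pairs $(e_p,n_p)$, such that on $S$*
$$H(p)=-\Lambda_pn_pn_p^T+O(t^{-2}),\qquad\Lambda_p\ge t^2,$$
*and $\angle(e_p,e_q)\ge K/h$ for all distinct $p,q\in S$ with $|p-q|\le L$.*

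Propositions 1 and 3 are proved in Appendix A.2, and Proposition 2 in Appendix A.3.

## 4 Discussion

The multiplicity adjustment for peaks is governed by the geometry of the signal. At moderate contrast it is that of a single direction, even though all directions are tested. At high contrast, the dependence created by smoothing gives no reduction. The same statements hold for holes, after changing the sign of the data.

The results assume Gaussian noise with known variance and one bandwidth of order $\sqrt{\log g}$. They are asymptotic, and the proofs give only very slow rates, so they do not locate the transition for an image of a given size. We have not identified the limit when $\log A_g/(\log\log g)^2$ tends to a positive constant. We also do not treat the ridge, valley and saddle colours, for which the thresholds of Algorithm 1 are not claimed to be valid.

## Appendix A: Proofs

The letters $c,c'$ denote positive constants that depend only on $C,\tau,b$ and may change from line to line. The symbols $O$ and $o$ refer to $g\to\infty$ with the other parameters fixed. They are uniform in pixels, directions and admissible signals.

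### A.1 Gaussian Estimates

Put $\psi_e=\kappa\,e^T(\nabla^2\phi)e$, which has norm one in $L^2(\mathbb R^2)$. Let $r(x;e,e')=\int\psi_e(z)\psi_{e'}(z-x)\,dz$. This is a polynomial in $x$ times $e^{-|x|^2/4}$, and LHM computed
$$r(x;e,e)=\{1-(e\cdot x)^2+(e\cdot x)^4/12\}e^{-|x|^2/4}.$$

By Poisson summation, each covariance between entries of $Z(p)$ and $Z(q)$ differs from the corresponding integral by $O(e^{-h^2-|x|^2/5})$, where $x=(q-p)/h$. In particular, for orthonormal $(e,n)$,
$$\mathrm{Cov}\big(Z(p),\,e^TZ(p)e\big)=ee^T+\tfrac13nn^T+O(e^{-h^2}).\tag{4}$$

Let $X(p,e)$ be $-e^TZ(p)e$ divided by its standard deviation. For $p\ne q$ and large $g$, the correlation $\rho$ of $X(p,e)$ and $X(q,e')$ satisfies
$$|\rho|\le c'e^{-|p-q|^2/(5h^2)},\qquad1-\rho\ge c\min\{1,\ |p-q|^2/h^2+\angle(e,e')^2\}.\tag{5}$$

It suffices to prove the second bound for $r$, and by rotation we may take $e=(1,0)$. The map $(x,\pm e')\mapsto\psi_{e'}(\cdot-x)$ into $L^2$ is smooth and injective. Its three partial derivatives at $(0,e)$ are linearly independent, since their Fourier transforms are nonzero multiples of $\omega_1^3$, $\omega_1^2\omega_2$ and $\omega_1\omega_2$ times a Gaussian. As $2(1-r)=\|\psi_e-\psi_{e'}(\cdot-x)\|^2$ and $r\to0$ at infinity, compactness gives the bound.

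Now let $S\subset\mathcal G$ carry arbitrary directions $e_p$, and write $X_p=X(p,e_p)$, with correlations $\rho_{pq}$. Define
$$\varepsilon_k=\max_{p,\,p+k\in S}\exp\{-t^2(1-\rho_{p,p+k})/16\},$$
with an empty maximum equal to zero.

The function $\bar\Phi(s)e^{s^2/2}$ is decreasing. By considering their sum, two standard normals with correlation $\rho$ therefore both exceed $s\ge0$ with probability at most $\bar\Phi(s)e^{-s^2(1-\rho)/4}$. With (5), this gives
$$P(X_p>s,\ X_{p+k}>s)\le\varepsilon_k\bar\Phi(s)\quad(s\ge t/2),\qquad\varepsilon_k\le e^{-c|k|^2}+g^{-c}.\tag{6}$$

**Lemma 1.** *For an $L$-block $B$, let $\pi_B=P(\max_{B\cap S}X_p>t)$. Then*
$$\Big|P(\max_SX_p\le t)-\exp\Big(-\sum_B\pi_B\Big)\Big|\le c'/L+o(1),\tag{7}$$
$$\Big|P(\max_SX_p\le t)-\exp(-|S|\bar\Phi(t))\Big|\le c'\sum_{0<|k|\le(\log g)^2}\varepsilon_k+o(1).\tag{8}$$

*Proof.* We use the normal comparison inequality (Berman, 1964; Piterbarg, 1996, Section 1). For two standardized Gaussian vectors with correlations $\rho_{pq}$ and $\rho'_{pq}$, the probabilities that all coordinates are at most $t$ differ by at most
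$$\sum_{\{p,q\}}\Big|\int_{\rho'_{pq}}^{\rho_{pq}}\varphi_2(t,t;\rho)\,d\rho\Big|,$$
where $\varphi_2$ is the standard bivariate normal density.

Compare $(X_p)$ with the vector in which different blocks are made independent. By Plackett's identity, a pair in different blocks contributes $|P(X_p>t,X_q>t)-\bar\Phi(t)^2|$. By (5), the pairs at distance above $(\log g)^2$ contribute $o(1)$ in total. Each other pair with lag $k$ contributes at most $\varepsilon_k\bar\Phi(t)+\bar\Phi(t)^2$.

At most $2|k|g^2/L$ pairs with lag $k$ lie in different blocks, so (6) bounds the total by $c'/L+o(1)$. Also $\prod_B(1-\pi_B)=\exp(-\sum_B\pi_B)+o(1)$. This proves (7). For (8), use single pixels as blocks, with at most $g^2$ pairs per lag. ∎

**Lemma 2.** *Let $B$ be an $L$-block, and suppose $\max_{p\in B}\angle(e_p,e)=o(1/t)$, where $e$ may depend on $g$. Then*
$$\Big|\frac{P(\max_BX_p>t)}{L^2\bar\Phi(t)}-\vartheta(e)\Big|\le c'/L+o(1).$$

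*Proof.* Passing to a subsequence, assume $Q_e\to Q$. We have $\|X(p,e_p)-X(p,e)\|_2=o(1/t)$, so the formula for $r(x;e,e)$ gives
$$t^2\,\mathrm E(X_q-X_p)^2\to(q-p)^TQ(q-p),\qquad p,q\in B.$$

Fix $p\in B$ and write $X_{p+k}-X_p=R_k-(1-\rho_{p,p+k})X_p$, with $(R_k)$ independent of $X_p$. By polarization, $(tR_k)$ converges in law to $(k\cdot\zeta)$, where $\zeta\sim N(0,Q)$. Given $X_p>t$, the ratio $X_p/t$ tends to one in probability. So the conditional probability that $X_p$ is the largest value in $B$ tends to
$$P(k\cdot\zeta\le k^TQk/2\ \text{ for all }k\in B-p).$$

This probability is continuous in $Q$. At $Q=Q_e$ it is at least $\vartheta(e)$, and the excess is at most $\sum_{k\notin B-p}e^{-C^2|k|^2/4}$. Summed over $p\in B$, the excesses are at most $\sum_k2L|k|e^{-C^2|k|^2/4}\le c'L$. Splitting $\{\max_BX_p>t\}$ by the location of the maximum completes the proof. ∎

**Lemma 3.** *Consider the eigenvalue rule.*

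*(a) Let $S$ be the set of critical pixels and $e_p$ a unit eigenvector for $\lambda_+(H(p))$. Then $P(\text{false peak})\le P(\max_SX_p>t)+o(1)$.*

*(b) Suppose $H(p)=-\Lambda nn^T-\mu ee^T+o(1/t)$, where $(e,n)$ is orthonormal, $\Lambda/t\to\infty$, and $\mu/t$ has a limit in $[0,1)$. Then*
$$P\big(\lambda_+(\hat H(p))<-t\ \big|\ X(p,e)>t-\mu\big)\to1.$$

*Proof.* (a) A peak at $p$ requires $-e_p^TZ(p)e_p>t+\lambda_+(H(p))$. If $\lambda_+(H(p))>1$, this has probability $o(g^{-2})$. At a critical pixel it implies $X_p>t$, apart from an event of probability $o(g^{-2})$ due to the standardization.

At a null pixel with $\lambda_-(H(p))>-t/4$, a peak requires $-\mathrm{tr}\,Z(p)/2>7t/8$. By (4), this variable has variance $2/3+o(1)$. Since $(7/8)^2>2/3$, the probability is again $o(g^{-2})$.

(b) Condition on $X=X(p,e)>t-\mu$, and write $-\hat H(p)-tI$ in the basis $(e,n)$. The first diagonal entry is $X-(t-\mu)+o_P(1/t)$, and $t$ times this converges in law to an exponential variable. By (4), the second diagonal entry is $\Lambda+O_P(t)$ and the off-diagonal entry is $O_P(1)$. The matrix is therefore positive definite with probability tending to one. ∎

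If (b) applies with $\mu=0$ uniformly on a set $S$, a union bound gives
$$P\big(\lambda_+(\hat H(p))<-t\text{ for some }p\in S\big)\ge P(\max_SX_p>t)-o(1).\tag{9}$$

### A.2 Proofs of Propositions 1 and 3

We first show how to prescribe the smoothed image.

**Lemma 4.** *Let $F(z)=\sum_ka_ke^{ik\cdot z}$ be a real-valued finite sum with frequencies $k\in\mathbb R^2$, $|k|\le k_0\le h$. There is a signal $m$ for which the function $f$ in (1) satisfies*
$$\|m\|_\infty\le\frac{e^{k_0^2/2}}{2\pi\kappa h}\sum_k|a_k|,\qquad\sup_{\mathbb R^2}\|\nabla^2f-\nabla^2F\|\le c'e^{-h^2}\sum_k|a_k|.$$

*Proof.* Take $m_q=(2\pi\kappa h)^{-1}\sum_ka_ke^{|k|^2/2}e^{ik\cdot q/h}$. Poisson summation gives
$$f(z)=\sum_ka_k\sum_{j\in\mathbb Z^2}e^{(|k|^2-|k+2\pi hj|^2)/2}\,e^{i(k+2\pi hj)\cdot z}.$$
The terms with $j=0$ sum to $F$. For $j\ne0$, use $5h|j|\le|k+2\pi hj|\le8h|j|$. ∎

*Proof of Proposition 1.* Let $\chi$ be a $2\pi$-periodic trigonometric polynomial such that $1+\chi''$ is a Fejér kernel with mean one. Choose its order so large that $\chi''\le-1/2$ on an interval making up a fraction $1-\gamma/3$ of the period. Apply Lemma 4 to
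$$F(z)=aA_gh\,\chi(n\cdot z)-t^{-2}\chi(e\cdot z).$$
For a small constant $a=a(\gamma)>0$, the contrast is at most $A_g$. Under (M), the error in the Hessian is $o(t^{-2})$.

Let $S$ consist of the pixels for which $n\cdot p/h$ and $e\cdot p/h$ both lie in the chosen interval, modulo $2\pi$. On $S$ the Hessian has the stated form, and $e^TH(p)e\ge(1/2-o(1))t^{-2}>0$. The set $S$ is cut out by a periodic array of squares, with side of order $h$ and density $(1-\gamma/3)^2>1-\gamma$. Since $h\to\infty$ and $h=o(g)$, the claim about blocks follows. ∎

*Proof of Proposition 3.* Consider the cone $\Psi(\xi)=-\xi_1^2/(2+\xi_2)$, with apex $\xi^0=(0,-2)$. Its Hessian is
$$\nabla^2\Psi=-\frac{2}{2+\xi_2}\begin{pmatrix}1&-s\\-s&s^2\end{pmatrix},\qquad s=\frac{\xi_1}{2+\xi_2}.$$
On $(-\pi/2,\pi/2)^2$, this matrix has null vector $\xi-\xi^0$, and its other eigenvalue is at most $-1/2$.

Let $\theta(\xi)$ be the polar angle of $\xi-\xi^0$. Choose a finite union $D\subset(-\pi/2,\pi/2)^2$ of closed squares, of area above $(1-\gamma)\pi^2$, that avoids the lines $\xi^0+\mathbb Rk$ for $k\in\mathbb Z^2$ with $0<|k|\le L$. Then there is $c_D>0$ such that $|k\cdot\nabla\theta|\ge c_D$ on $D$ for all these $k$.

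With $\xi_j=\arcsin y_j$, define
$$\Gamma(y)=t^3\Psi(\xi)+t^{-2}(\xi_1^2+\xi_2^2).$$
On the complex unit disc $|\arcsin y|\le\pi/2$. So $\Gamma$ is holomorphic on the unit bidisc and bounded by $7t^3$, and its Taylor coefficients are bounded by $7t^3$ too.

Let $T$ be the Taylor polynomial of $\Gamma$ of degree $d=\lceil K_1\log t\rceil$ in each variable. The set $\{(\sin\xi_1,\sin\xi_2):\xi\in D\}$ is a compact subset of the open bidisc. For a large constant $K_1=K_1(D)$, the difference $\Gamma-T$ and its derivatives up to order two are therefore $O(t^{-3})$ on this set.

Put $\omega=2K/c_D$ and apply Lemma 4 to
$$F(z)=T(\sin\omega z_1,\sin\omega z_2).$$
Here $k_0=\sqrt2\,\omega d$ and $\sum|a_k|\le7t^3(d+1)^2$. The resulting signal $m^\circ$ satisfies
$$\log\|m^\circ\|_\infty\le\omega^2d^2+O(\log t)=O((\log\log g)^2).$$

Let $\xi_j(z)=\arcsin(\sin\omega z_j)$ and $S=\{p\in\mathcal G:\xi(p/h)\in D\}$. Then $|S|/g^2\to\mathrm{area}(D)/\pi^2>1-\gamma$. The map $z\mapsto\xi(z)$ is affine on a neighbourhood of fixed size of each point that it sends into $D$. Its derivative there is $\omega J$, with $J=\mathrm{diag}(\pm1,\pm1)$. Hence on $S$
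$$H(p)=\omega^2t^3J(\nabla^2\Psi)J+2\omega^2t^{-2}I+O(t^{-3}).$$

Take $e_p$ parallel to $J(\xi(p/h)-\xi^0)$. The Hessian then has the stated form, and $e_p^TH(p)e_p>0$. Finally, if $p,p+k\in S$ and $0<|k|\le L$, then
$$\angle(e_p,e_{p+k})=\omega|Jk\cdot\nabla\theta|/h+O(h^{-2})\ge K/h.\qquad∎$$

### A.3 Proof of Proposition 2

The proof discards the places where the Hessian grows quickly, and propagates smallness of its determinant elsewhere. This general scheme is familiar from uncertainty principles (Kovrijkine, 2001). We need to bound the discarded set in Lebesgue measure without a logarithmic loss, which the next lemma does. For the standard potential theory used here, see Ransford (1995).

**Lemma 5.** *Let $v$ be continuous and subharmonic on $\mathbb C$, with $0\le v\le K$ on $\{|z|\le4\Omega\}$. For $0<R\le\Omega$ and $u>0$, the set*
$$\Big\{x\in[-\Omega,\Omega]:\max_{|w|\le R}v(x+w)>v(x)+u\Big\}$$
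*has length at most $c'RK/u$. Here $w$ is complex and $c'$ is absolute.*

*Proof.* Let $\nu$ be the Riesz measure of $v$, restricted to $\{|\zeta|<3\Omega\}$. On the disc of radius $4\Omega$, the Poisson–Jensen formula writes $v$ as a harmonic function minus a Green potential, each with values in $[0,K]$. Evaluation at zero gives $\nu(\mathbb C)\le K/\log(4/3)$.

The part of the potential due to $|\zeta|\ge3\Omega$ is harmonic on $|z|<3\Omega$ and lies in $[0,K]$. The remaining part equals $-\int\log|z-\zeta|\,d\nu$ plus a function with gradient at most $c'\nu(\mathbb C)/\Omega$ there. By the gradient estimate for harmonic functions,
$$v(z)=\int\log|z-\zeta|\,d\nu(\zeta)+v_0(z),\qquad|\nabla v_0|\le c'K/\Omega\quad\text{on }|z|\le2\Omega.$$

Set $\zeta^*=\zeta+iR$ if $\operatorname{Im}\zeta\ge0$, and $\zeta^*=\zeta-iR$ otherwise. For real $x$ we have $|x-\zeta^*|\ge\max(R,|x-\zeta|)$. For $|w|\le R$ and $s=|x-\zeta|/R$, it follows that
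$$\log\Big|1+\frac{w}{x-\zeta}\Big|\le\operatorname{Re}\frac{w}{x-\zeta^*}+\ell(s),\qquad\ell(s)=\begin{cases}2+\log(1/s),&s<1,\\2/s^2,&s\ge1.\end{cases}$$
Indeed, for $s<1$ the left side is at most $\log(2/s)$ and the real part is at least $-1$. For $s\ge1$, use $\log|1+a|\le\operatorname{Re}a+|a|^2/2$ and $|w/(x-\zeta)-w/(x-\zeta^*)|\le s^{-2}$.

With $\mathcal C(x)=\int(x-\zeta^*)^{-1}d\nu$, we obtain
$$\max_{|w|\le R}v(x+w)-v(x)\le R|\mathcal C(x)|+\int\ell(|x-\zeta|/R)\,d\nu+c'RK/\Omega.$$
The last two terms have integral at most $c'RK$ over $[-\Omega,\Omega]$, because $\ell$ is decreasing and integrable.

For the first term, put $P_\nu(x)=\int|\operatorname{Im}\zeta^*|\,|x-\zeta^*|^{-2}d\nu$, so that $\|P_\nu\|_1=\pi\nu(\mathbb C)$. Then $|\operatorname{Im}\mathcal C|\le P_\nu$, and $\operatorname{Re}\mathcal C$ is the Hilbert transform of $P_\nu$. Kolmogorov's weak type inequality states that this transform exceeds $y$ in modulus on a set of length at most $c'\|P_\nu\|_1/y$. Markov's inequality handles the other terms. ∎

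*Proof of Proposition 2.* Put $\eta=\gamma/(2L)$, $R_0=2/\eta+3$ and $R=2R_0+1$. Let $\Delta(x,R)\subset\mathbb C^2$ be the closed bidisc with centre $x$ and radius $R$. Matrices carry the operator norm.

**Step 1: slow growth near most critical pixels.** The function $f$ is entire, and (1) gives $\|\nabla^2f(x+iy)\|\le c'A_gh\,e^{|y|^2}$. So $v=\log^+\|\nabla^2f\|$ is continuous and plurisubharmonic, with
$$0\le v(x+iy)\le\Omega^2+|y|^2,\qquad\Omega^2=\log(c'A_gh).$$
We have $\Omega\to\infty$, and (M) gives $\Omega=o(\log t)$. Put $u=\sqrt{\Omega\log t}$, so that $\Omega/u\to0$ and $e^u=t^{o(1)}$.

Let $v_1(z)=\max_{|w|\le R}v(z_1+w,z_2)$, which is continuous and subharmonic in $z_2$. Apply Lemma 5 to $v(\cdot,x_2)$ and to $v_1(x_1,\cdot)$ for real $x_1,x_2$, on consecutive intervals of length $2\Omega$, with $K=18\Omega^2$. By Fubini's theorem,
$$v\le v(x)+2u\quad\text{on }\Delta(x,R)\tag{10}$$
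for all $x\in[0,(g+1)/h]^2$ outside a set of relative area $O(\Omega/u)=o(1)$.

Call a critical pixel $p$ *regular* if its cell $p/h+[0,1/h]^2$ contains a point $x$ satisfying (10). All but $o(g^2)$ critical pixels are regular. For a regular pixel, Cauchy's estimate gives
$$\|\nabla^2f(p/h)-\nabla^2f(x)\|\le c'e^{2u+v(x)}/h=o(e^{v(x)}).$$
Since $\Lambda_p:=\|H(p)\|\ge t/4$, it follows that $e^{v(x)}\le2\Lambda_p$. Thus $F(z)=-f(p/h+z)/\Lambda_p$ satisfies
$$\|\nabla^2F\|\le M:=2e^{2u}=t^{o(1)}\quad\text{on }\Delta(0,2R_0).\tag{11}$$

**Step 2: the determinant is small on a large disc.** Tile the plane by unit squares. Call a critical pixel $p$ *rich* if the square containing $p/h$ contains at least $\gamma h^2/2$ points $q/h$ with $q$ critical. At most $(\gamma/2+o(1))g^2$ critical pixels are not rich. It therefore suffices to prove the angle bound for a pixel $p$ that is regular and rich.

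Write $\delta=\det\nabla^2F$, so that $|\delta|\le M^2$ on $\Delta(0,2R_0)$. For a critical pixel $q$ in the same square,
$$|\delta((q-p)/h)|\le\Lambda_q/\Lambda_p^2\le4M/t.$$
By Cauchy's estimate, $|\delta|\le c'M^2/t$ on the translated cells of all these pixels. The cells form a subset of $[-2,2]^2$ of area at least $\gamma/2$.

We use the following form of the two-constants theorem. There is $\beta=\beta(\gamma,R_0)>0$ such that a holomorphic function bounded by $1$ on $|z|\le2R_0$, and by $\varepsilon<1$ on a compact subset of $[-2,2]$ of length at least $\gamma/16$, is bounded by $\varepsilon^\beta$ on $|z|\le R_0$. To see that $\beta$ is uniform in the subset, bound its harmonic measure at $iR_0$ from below by the Poisson kernel of the upper half disc. Harnack's inequality extends the bound to the circle $|z|=R_0$, and the maximum principle covers the interior.

By Fubini's theorem, the heights at which our union of cells has a horizontal slice of length at least $\gamma/16$ form a set of length at least $\gamma/16$. Applying the preceding fact in $z_1$ and then in $z_2$ gives
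$$|\delta|\le M^2(c'/t)^{\beta^2}\quad\text{on }\Delta(0,R_0).$$

On the real disc $|x|\le R_0-1$, Cauchy's estimates now give two bounds. The entries of $\nabla^2F$ and their derivatives up to order two are at most $t^{o(1)}$. The function $\delta$ and its derivatives up to order two are at most $t^{-\beta^2+o(1)}$. Both bounds persist under rotation of the coordinates.

**Step 3: the flat direction cannot turn.** Subscripts on $F$ now denote partial derivatives. Rotate so that $F_{11}(0)=1$, $F_{12}(0)=0$ and $F_{22}(0)=O(1/t)$. Where $F_{11}>0$, define
$$w=1/F_{11},\qquad s=-F_{12}/F_{11},\qquad G=\delta/F_{11},\qquad U=w\,\partial_1,\qquad V=\partial_2+s\,\partial_1.$$
The fields $U$ and $V$ are the coordinate vector fields of the local coordinates $(F_1,x_2)$, so they commute. We have $Ux_1=w$, $Vx_1=s$, $UF_2=-s$ and $VF_2=G$. Consequently
$$Vw=Us,\qquad Vs=-UG,\qquad V^2w=-U^2G.\tag{12}$$
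By Step 2, both $UG$ and $U^2G$ are $o(1)$ on the region $\{|x|\le R_0-1,\ F_{11}\ge1/2\}$.

Let $a=\partial_1s(0)=Vw(0)$. Follow the integral curve $x(r)$ of $V$ from the origin, in a direction with $ar\le0$. While the curve stays in the region and $|r|\le2/\eta$, (12) gives
$$x_2(r)=r,\qquad x_1(r)=o(1),\qquad w(x(r))=1-|ar|+o(1).$$
These estimates keep the curve away from the boundary of the region, so it continues up to $|r|=2/\eta$. There $w$ is still positive, which forces $|a|\le\eta/2+o(1)$.

Also $\partial_2s(0)=Vs(0)=o(1)$. Thus $|\nabla F_{12}(0)|=|\nabla s(0)|\le\eta$ for large $g$. For $|x|\le L/h$, Taylor's theorem gives
$$|F_{12}(x)|\le L\eta/h+t^{o(1)}h^{-2},\qquad F_{11}(x)-F_{22}(x)=1+o(1).$$
The eigenvectors at $x$ make an angle of at most $|F_{12}|/(F_{11}-F_{22})\le\gamma/h$ with the corresponding ones at the origin. ∎

### A.4 Proof of Theorem 1

**Part (a), upper bound.** Take $S$ and $e_p$ as in Lemma 3(a), and fix $L$. Apply Proposition 2 with $2L$ in place of $L$. By a diagonal argument, its conclusion holds with some sequence $\gamma_g\to0$ in place of $\gamma$.

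If a block $B$ contains a non-exceptional critical pixel, Lemma 2 gives $\pi_B\le L^2\bar\Phi(t)\{\vartheta^*+c'/L+o(1)\}$. The other blocks contribute at most $\gamma_gg^2\bar\Phi(t)=o(1)$ in total. Hence $\sum_B\pi_B\le\tau\vartheta^*+c'/L+o(1)$. Apply Lemma 3(a) and (7), and let $L\to\infty$.

**Part (a), lower bound.** For the signal of Proposition 1, combine (9), (7) and Lemma 2. The false peak probability is at least
$$1-\exp\{-(1-\gamma)\tau\vartheta(e)\}-c'/L-o(1).\tag{13}$$
Let $L\to\infty$ and $\gamma\to0$, and take the supremum over $e$.

**Part (b), upper bound.** For every signal, $\sum_B\pi_B\le g^2\bar\Phi(t)$. Apply Lemma 3(a) and (7), and let $L\to\infty$.

**Part (b), lower bound.** Under (H), the signal of Proposition 3 is admissible for large $g$. For $b\in(0,1]$ and any $r=g^{o(1)}$, (5) and (6) give
$$\sum_{0<|k|\le r}\varepsilon_k^b\le(2L+1)^2e^{-cK^2}+\sum_{|k|>L}e^{-c|k|^2}+o(1)\le\gamma+o(1),\tag{14}$$
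if first $L$ and then $K$ are chosen large. By (9), (8) and (14) with $b=1$, the false peak probability is at least $1-e^{-(1-\gamma)\tau}-c'\gamma-o(1)$. Let $\gamma\to0$. ∎

### A.5 Proof of Theorem 2

(a) Choose $e$ at an angle of at least $\pi/(2N_g)$ from every direction in $\Theta_g$, and let $n\perp e$. Then $|v\cdot n|\ge1/N_g$ for $v\in\Theta_g$.

Take the signal of Proposition 1 with $\gamma=1/2$. Put $\Lambda=c_\gamma A_gt/2$ and $H'(p)=H(p)+\Lambda nn^T$. On $S$, the matrix $H'(p)$ still has the form required in Lemma 3(b), and
$$\max_{v\in\Theta_g}v^T\hat H(p)v\le\lambda_+(H'(p)+Z(p))-\Lambda/N_g^2.$$
By assumption $t\Lambda/N_g^2\to\infty$. So for each fixed $K$ and large $g$, the rule declares a peak at $p\in S$ whenever $\lambda_+(H'(p)+Z(p))<-(t-K/t)$.

The threshold $t-K/t$ satisfies (2) with $\tau e^K$ in place of $\tau$. As in (13), the lower limit of the error is at least $1-\exp\{-\tau e^K\inf_e\vartheta(e)/2\}$. Let $K\to\infty$.

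(b) With probability tending to one, $\max_{\mathcal G}\|\hat H(p)\|\le c'A_gt$. On this event
$$0\le\lambda_+(\hat H(p))-\max_{v\in\Theta_g}v^T\hat H(p)v\le c'A_gt/N_g^2=o(1/t).$$
The $\Theta_g$-rule therefore lies between two eigenvalue rules with the same $\tau$, and Theorem 1(a) applies. ∎

### A.6 Proof of Theorem 3

**Attainment.** The kernel weights beyond radius $(\log g)^2$ have absolute sum at most $\exp\{-c(\log g)^3\}$. Since $A_g\le g$, truncation changes $\hat H(p)$ by at most $1/g$, except with probability $o(g^{-2})$. This is negligible for both error and power, so the procedure is valid by Theorem 1.

Algorithm 1 uses a threshold $t'=t+(\log\vartheta+o(1))/t$. In the definition of $\Pi_g$ we have $H(p)\preceq-bt\,ee^T-t^2nn^T$, where $(e,n)$ is an eigenbasis. By monotonicity and Lemma 3(b),
$$\Pi_g\ge(1-o(1))\bar\Phi(t'-bt)=\{\vartheta^{-(1-b)}+o(1)\}\bar\Phi((1-b)t).$$

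**Upper bound under (H).** Take $m^\circ$, $S$ and $e_p$ from Proposition 3, with (14) in force. Probabilities and expectations below are under $m^\circ$.

Write $X_p=-\sum_qw_p(q)\epsilon_q$, where $\|w_p\|_2=1$ and $\|w_p\|_\infty=O(1/h)$. Put $\mu=bt+t^{-3/2}$ and $m^p=m^\circ-\mu w_p$. By (4), the Hessian of this signal at $p\in S$ is
$$-(\Lambda_p+\mu/3)n_pn_p^T-\mu e_pe_p^T+O(t^{-2}).$$
So $(m^p,p)$ is admissible in the definition of $\Pi_g$. The likelihood ratio of $m^p$ to $m^\circ$ is
$$e^{\mu X_p-\mu^2/2}=e^{\mu t-\mu^2/2}\,W_p,\qquad W_p=e^{\mu(X_p-t)}.$$

Let $d_p\in\{0,1\}$ be the decisions of a valid local procedure, and assume that $r_g$ is a positive integer. Divide $\mathcal G$ into squares of side $\lceil r_g\log g\rceil$, separated by corridors of width $2r_g+1$. Let $B$ range over the nonempty intersections of these squares with $S$. Their union $S'$ has at least $(1-\gamma-o(1))g^2$ pixels.

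The variables $I_B=\max_{p\in B}d_p$ are independent, and every pixel of $S$ is null. Validity gives $\prod_B(1-\mathrm EI_B)\ge1-\alpha-o(1)$, and hence
$$\sum_B\mathrm EI_B\le\tau+o(1).\tag{15}$$

Put $M_{B,k}=\max_{p,\,p+k\in B}\min(W_p,W_{p+k})$. Separating the largest $W_p$ in $B$ from the others gives
$$\sum_{p\in B}d_pW_p\le I_B+\sum_{p\in B}(W_p-1)^++\sum_{k\ne0}I_BM_{B,k}.\tag{16}$$

For $s\ge t/2$ and large $g$, Mills' ratio gives $\bar\Phi(s)\le3\bar\Phi(t)e^{-t(s-t)}$. By (6), for $y\ge y_0:=e^{-\mu t/2}$ we then have $\sum_BP(M_{B,k}>y)\le c'\varepsilon_ky^{-t/\mu}$. Combining this with (15), and using $b\le\mu/t\to b<1$,
$$\sum_B\mathrm E(I_BM_{B,k})\le c'y_0+c'\int_0^\infty\min(1,\varepsilon_ky^{-t/\mu})\,dy\le c'y_0+c'\varepsilon_k^b.$$
Only $g^{o(1)}$ lags occur, and $y_0=g^{-2b+o(1)}$. By (14), the last term of (16), summed over $B$, has expectation at most $c'\gamma+o(1)$.

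Finally, put $\Sigma_g=g^2e^{\mu^2/2-\mu t}\bar\Phi(t-\mu)$. Then $g^2\,\mathrm E(W_p-1)^+=\Sigma_g-g^2\bar\Phi(t)$, and in particular $\Sigma_g\ge\tau-o(1)$. Summing (16) over $B$ yields
$$\sum_{p\in S'}\mathrm E(d_pW_p)\le\Sigma_g+c'\gamma+o(1).$$
The power at $p$ under $m^p$ is $e^{\mu t-\mu^2/2}\,\mathrm E(d_pW_p)$. Averaging over $S'$ therefore gives
$$\Pi_g\le\frac{1+c'\gamma+o(1)}{1-\gamma}\,\bar\Phi(t-\mu).$$
Since $\bar\Phi(t-\mu)\sim\bar\Phi((1-b)t)$ and $\gamma$ is arbitrary, the proof is complete. ∎
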